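# Watermarked Game Solving at Optimal Exploitability

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark lets the owner of a game-playing agent recognize it from its moves, but it may also make the agent easier to beat. Kim and Sandholm (2026) embed a watermark during regret minimization and bound the added exploitability by a term proportional to the number of information sets. Their bound does not guarantee that the watermark can be detected. We determine the exploitability cost of guaranteed detection. For detection within $n$ playthroughs with both error probabilities at most $\alpha$, we replace their term by $4\Delta\lceil\ln(1/\alpha)\rceil/n$ in all sufficiently wide games, where $\Delta$ is the payoff range. This holds for every key and against adaptive opponents who know the key. We then find the worst-case cost for every decision tree, every $n$, and every $\alpha\le10^{-3}$, up to a universal constant. The matching lower bound applies to all embedding methods and detectors. Finally, we characterize when a lossless watermark exists and how many playthroughs it needs.

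## Introduction

Strong game-playing agents can be stolen or used to cheat, so their owners need a way to identify them from records of play. The same need for language models led to the green-list watermark of Kirchenbauer et al. (2023), which favors a secret random subset of tokens. Kim, Fang, and Sandholm (2026) carried that watermark over to perfect-information games.

Kim and Sandholm (2026), henceforth KS, extended it to imperfect-information games by rewarding green actions inside a regret minimizer. They also identified the appropriate measure of damage: the *exploitability* of the watermarked strategy. Their main theorem bounds it by the usual regret term plus $\delta|\mathcal I|/(1-\gamma)$, where $\delta$ is the reward, $\gamma$ is the green fraction, and $\mathcal I$ is the set of information sets. To our knowledge, this is the best existing guarantee for the problem. However, the extra term grows with the game, and shrinking $\delta$ to compensate has an unknown effect on detection. KS also leave lossless watermarking open.

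In this paper, we fix the required detection performance and ask how little exploitability suffices. The answer depends on the player's decision tree through one number, its *width*, which is at least $2^H$ if every playthrough involves $H$ nontrivial decisions.

- When the width is at least $30n$, a new form of perturbed regret minimization has extra term $4\Delta\lceil\ln(1/\alpha)\rceil/n$, regardless of the size or depth of the game (Theorem 1). Any embedding that keeps the KS detector can be forced to pay $\Omega(1/\sqrt{n\log n})$.
- For every width, we give upper and lower bounds that agree up to a universal constant (Theorems 2 and 3).
- Against a given opponent, a lossless watermark exists exactly when the optimal strategies induce a set of outcome distributions of dimension $d\ge1$. It then needs $\Theta(\alpha^{-2/d}\ln(1/\alpha))$ playthroughs (Theorem 4).

## Notation and Background

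This section fixes the model and describes the earlier work on which we build.

### Extensive-Form Games (EFGs) and Exploitability

We consider a finite two-player zero-sum (2p0s) EFG $\Gamma$ with perfect recall. It has terminal histories $Z$, information sets (infosets) $\mathcal I$, and payoffs in an interval of length $\Delta$. In sequence form (von Stengel 1996), the players choose $x\in\mathcal X$ and $y\in\mathcal Y$, and Player 1 receives $x^\top Ay$. The exploitability of $x$ is
$$\mathrm{ex}(x)=\max_{x'\in\mathcal X}v(x')-v(x),\qquad\text{where } v(x)=\min_{y\in\mathcal Y}x^\top Ay.$$
This function is convex and takes values in $[0,\Delta]$. We call $x$ *optimal* if $\mathrm{ex}(x)=0$. With the symmetric definition for Player 2, a profile has exploitability $\epsilon$ given by $2\epsilon=\mathrm{ex}(x)+\mathrm{ex}(y)$. We describe all constructions for Player 1.

### Tree-Form Sequential Decision Process (TFSDP)

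Player 1's TFSDP is a tree whose *decision points* are that player's infosets and whose *observation points* are that player's sequences. The root is the empty sequence. A decision point has one child per action. The children of a sequence are the infosets that directly follow it, together with one *leaf* if the game can end before the player moves again.

A strategy $x$ gives each node $o$ the weight $x[o]$ of the last sequence on the path to $o$. The weight of a decision point is the sum of its children's weights, and an observation point passes its weight unchanged to each child.

Let $P_{x,y}$ be the distribution on $Z$ induced by $(x,y)$. Each $z\in Z$ corresponds to a leaf $\tau(z)$, and $P_{x,y}(z)$ is $x[\tau(z)]$ times a factor that does not depend on $x$. Thus a playthrough ends at leaf $\tau$ with probability $x[\tau]\pi_y[\tau]$, where $\pi_y[\tau]$ collects the contributions of chance and Player 2.

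We define the *width* $N$ as the value at the root of the following recursion. A leaf has value 1, a decision point takes the sum over its children, and an observation point takes the minimum. For example, Goofspiel with $c$ cards has width $c!$.

### Regret Minimization

The counterfactual regret minimization (CFR) family places a local regret minimizer at every infoset. Let $R_I^{(T)}$ be its regret at $I$ after $T$ iterations, measured on the utilities it observed. For any sequence of linear utilities, a player's regret over the sequence-form polytope is at most the sum of $\max\{0,R_I^{(T)}\}$ over that player's infosets (Zinkevich et al. 2007; Farina, Kroer, and Sandholm 2019). We write
$$\mathcal R^{(T)}=\sum_{I\in\mathcal I}\max\{0,R_I^{(T)}\}/T.$$
Ordinary self-play gives an average profile with $2\epsilon\le\mathcal R^{(T)}$.

### Watermarking Game-Playing Agents

A *watermark* consists of a random key $K$, a strategy $x_K\in\mathcal X$, and a detector. The detector reads the key and a *record* in $Z^n$ and decides whether to flag it. Let $\mathcal O$ be the set of opponent strategies against which records are collected. It is $\mathcal Y$ unless we specify a single $y$. An *$(n,\alpha)$-watermark* has two properties.

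1. Every fixed record is flagged with probability at most $\alpha$ over the key. The same then holds for any record generated independently of the key.
2. If $x_K$ plays $n$ times with fresh randomness, the record is flagged with probability at least $1-\alpha$. Before each playthrough, the opponent may choose any strategy in $\mathcal O$, knowing the key and the record so far.

Throughout, we assume $\alpha\le10^{-3}$ and write
$$L=\ln(1/\alpha),\qquad \lambda=L/n.$$

The KS watermark colors a $\gamma$ fraction of the sequences green. We use its hashed version, modeled by independent colors. Each local regret minimizer sees its utilities shifted by $\delta$ on green actions and by $-\delta\gamma/(1-\gamma)$ on the others. The main theorem of KS states that
$$2\epsilon\le\mathcal R^{(T)}+\delta|\mathcal I|/(1-\gamma).\tag{1}$$
Their detector flags a player who takes $n_G$ green actions out of $n_A$ when the z-score $(n_G-\gamma n_A)/\sqrt{n_A\gamma(1-\gamma)}$ reaches 4.

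Our definition follows the hypothesis-testing view of Huang et al. (2023), who find optimal text watermarks when distortion is measured after averaging over the key. He et al. (2026) study multi-bit tradeoffs, and B. D. Kim et al. (2026) impose a divergence constraint for each key. These works do not involve a strategic opponent. Keyed sampling (Huang et al. 2026) preserves an agent's action distribution on average over the key, but this does not protect the agent from an opponent who knows the key.

### Shortcomings in the Literature

One might hope to remove $|\mathcal I|$ from (1) by a sharper analysis, or to keep the detector and improve only the embedding. The next proposition shows the limits of both plans. All proofs are in Appendix A.

**Proposition 1.** *Fix $\gamma\in(0,1)$.*

*(a) There are arbitrarily large games with the following property. If $\delta|\mathcal I|<4(1-\gamma)$, the KS average profile converges, its limit has $\mathbb E[2\epsilon]=\gamma\delta|\mathcal I|$, and each player's limiting strategy is independent of that player's colors.*

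*(b) For every $n$, there is a game with $\Delta=1$ and width at least $30n$ in which any embedding that reaches a z-score of 4 after $n$ playthroughs with probability at least $3/4$ has*
$$\mathbb E[\mathrm{ex}(x_K)]\ge\frac12\sqrt{\frac{\gamma(1-\gamma)}{n\lceil\log_2(30n)\rceil}}.$$

## Watermarking at Optimal Exploitability

We change both the embedding and the detector. The learner is perturbed only while its watermark is too weak, and the key selects entire pure strategies instead of individual actions.

### Regret Minimization under Adaptive Perturbation

A *mark* is a finite nonempty set $\mathcal G$ of real-valued score functions on leaves. The *margin* of a strategy is the concave function
$$\mu(x)=\min_{g\in\mathcal G,\ y\in\mathcal O}\ \sum_\tau x[\tau]\pi_y[\tau]g(\tau).$$
It can be evaluated with one best response per score. We say that $x$ *carries* the mark if $\mu(x)\ge0$, and we call $a$ an *anchor* if $\mu(a)>0$. The least exploitability at which the mark can be carried is
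$$\mathrm{price}(\mathcal G)=\min\{\mathrm{ex}(x):\mu(x)\ge0\}.$$

**Algorithm 1.** *Input:* a mark $\mathcal G$ and an anchor $a$. Set $\Lambda=\Delta/\mu(a)$.

1. For $t=1,\dots,T$:
   - Obtain $x^{(t)}$ and $y^{(t)}$ from the players' regret minimizers.
   - If $\mu(x^{(t)})\ge0$, set $w^{(t)}=0$. Otherwise, take $(g,y)$ attaining $\mu(x^{(t)})$, and let $w^{(t)}$ assign utility $\Lambda\pi_y[\tau]g(\tau)$ to each leaf $\tau$.
   - Player 1 observes $Ay^{(t)}+w^{(t)}$, and Player 2 observes $-A^\top x^{(t)}$.
2. Let $\bar x$ be the average of the $x^{(t)}$, and let $s=\max\{0,-\mu(\bar x)\}$. Return
$$\hat x=\frac{\mu(a)\,\bar x+s\,a}{\mu(a)+s}.$$

Step 1 is a Lagrangian penalty of the kind used for strategy constraints by Davis, Waugh, and Bowling (2019) and Farina, Kroer, and Sandholm (2019). Step 2 is the standard repair by a strictly feasible point. Our contribution lies in the choice of marks and in the proof that their cost is optimal.

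### Analysis

We first show that Algorithm 1 pays only the price of its mark.

**Proposition 2.** *For every $T$, the output of Algorithm 1 carries $\mathcal G$ and satisfies*
$$\mathrm{ex}(\hat x)\le\mathcal R^{(T)}+\mathrm{price}(\mathcal G).$$

*Remark 1.* A KS green list with target green fraction $\rho$ is the mark with the single score $n_G(\tau)-\rho\,n_A(\tau)$, where the counts are taken along the path to $\tau$. If a KS output carries this mark, then the price is at most the exploitability of that output.

We next need marks that are cheap in every game. Identify a pure strategy $s$ with the set of leaves to which it gives weight 1. Pure strategies are *disjoint* if these sets are pairwise disjoint. Every pure strategy satisfies
$$\sum_{\tau\in s}\pi_y[\tau]=1\qquad\text{for all }y\in\mathcal Y.\tag{2}$$
Hence one playthrough reveals which member of a disjoint family was used, whatever the opponent does.

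**Proposition 3.** *A TFSDP of width $N$ has $N$ disjoint pure strategies. Moreover, for every $b\in\mathcal X$, it has at least $N/2$ disjoint pure strategies all of whose leaves satisfy $b[\tau]\le2/N$. Both families can be computed in polynomial time.*

Fix disjoint pure strategies $s_1,\dots,s_N$, and let $k=\lceil L\rceil$. Our first watermark has three parts.

- The key $K$ is a uniformly random $k$-subset of $\{1,\dots,N\}$.
- The detector flags a record if at least $k/2$ of the sets $s_l$ with $l\in K$ contain a leaf of the record.
- The strategy $x_K$ is the output of Algorithm 1 with scores $\mathbf 1\{\tau\in s_l\}-4/n$ for $l\in K$ and anchor $\frac1k\sum_{l\in K}s_l$.

Neither the key nor the detector depends on the payoffs. Secret behaviors also underlie trigger-based policy watermarks (Behzadan and Hsu 2019), but ours appear in ordinary play and need no special inputs.

**Theorem 1.** *Let $\Gamma$ be a 2p0s EFG in which Player 1 has width $N$, and let $8\lceil L\rceil\le n\le N/30$. For every $T$, the construction above is an $(n,\alpha)$-watermark, and every key satisfies*
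$$\mathrm{ex}(x_K)\le\sum_{I\in\mathcal I}\max\{0,R_I^{(T)}\}/T+\frac{4\Delta\lceil\ln(1/\alpha)\rceil}{n}.$$

Using regret matching (Hart and Mas-Colell 2000) locally gives a watermarked version of CFR.

**Corollary 1.** *In Theorem 1, suppose that every infoset uses regret matching and has at most $m$ actions. Then*
$$\mathrm{ex}(x_K)\le|\mathcal I|\,(2\lceil L\rceil+1)\Delta\sqrt{m/T}+4\Delta\lceil L\rceil/n.$$

*Remark 2.* The size of the game now appears only in the term that vanishes as $T$ grows. In the games of Proposition 1(b), the remaining term is almost quadratically smaller than what the z-score requires. To watermark both seats, run the algorithm once for each.

### Detecting the Watermark at Every Width

In a narrow game, an innocent record may contain every available behavior, so the detector must compare frequencies. Let $a_1,\dots,a_M$ be a *codebook* of $M=\lceil1/\alpha\rceil$ strategies. With the convention $0/0=0$, define
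$$f_{ij}(\tau)=\frac{a_i[\tau]-a_j[\tau]}{a_i[\tau]+a_j[\tau]},\qquad D_y(a_i,a_j)=\frac12\sum_\tau\pi_y[\tau]\frac{(a_i[\tau]-a_j[\tau])^2}{a_i[\tau]+a_j[\tau]}.$$
The key is a uniform index $i$. The detector flags a record with leaves $\tau_1,\dots,\tau_n$ if $\sum_tf_{ij}(\tau_t)>0$ for all $j\ne i$. Selection by pairwise tests goes back to Le Cam (1973) and Birgé (1983), and this particular statistic is that of Suresh (2020). It suits games because the opponent's probabilities cancel out of it.

**Proposition 4.** *Suppose that $D_y(a_i,a_j)\ge15\lambda$ for all $i\ne j$ and $y\in\mathcal O$. Then $a_i$ is an anchor for*
$$\mathcal G_i=\{1-2\lambda-e^{-f_{ij}/2}:j\ne i\}.$$
*If each $x_i$ carries $\mathcal G_i$, these strategies and the detector above form an $(n,\alpha)$-watermark.*

The codebook must stay separated against all opponents at once, including one who steers play toward places where the base strategy masks the signal. The second family in Proposition 3 prevents such steering. For $N\ge2$, the resulting cost is
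$$\Phi(N)=\frac Ln+\Psi\sqrt{\frac Ln},\qquad\text{where}\quad\Psi=\begin{cases}\sqrt{\dfrac1N\max\left\{1,\dfrac{L}{\ln(eN/L)}\right\}}&\text{if }N\ge L,\\[3mm] \alpha^{-1/(N-1)}&\text{if }N<L.\end{cases}$$

**Theorem 2.** *There is a universal constant $C$ for which the following holds. Let Player 1 have width $N\ge2$, with $C\Phi(N)\le1$. For every $b\in\mathcal X$, there is a codebook that satisfies the hypothesis of Proposition 4 and has*
$$\mathrm{ex}(a_i)\le\mathrm{ex}(b)+C\Delta\Phi(N)\qquad\text{for all }i.$$
*It can be built in expected time polynomial in the size of $\Gamma$ and $1/\alpha$.*

*In particular, suppose that the players' widths $N_1,N_2$ both meet these conditions. Then one run of ordinary self-play yields $(n,\alpha)$-watermarks for both players such that, for all keys,*
$$2\epsilon\le\mathcal R^{(T)}+C\Delta\big(\Phi(N_1)+\Phi(N_2)\big).$$

*Remark 3.* The anchors already attain this worst-case bound. Running Algorithm 1 on $\mathcal G_i$ preserves the detection guarantee and brings the exploitability toward the price of that mark in the game at hand.

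### A Matching Lower Bound

The cost in Theorem 2 is necessary for each individual decision tree, even if we only ask for low exploitability on average over the key.

**Theorem 3.** *There is a universal constant $c>0$ for which the following holds. For every TFSDP of width $N\ge2$, there are a 2p0s EFG with payoffs in $[-1,1]$, in which Player 1 faces that TFSDP, and an opponent strategy $y$ such that, for all $n$ and $\alpha$, every $(n,\alpha)$-watermark against $y$ satisfies*
$$\mathbb E[\mathrm{ex}(x_K)]\ge c\min\{1,\Phi(N)\}.$$

*Remark 4.* Since $\Phi(N)\ge L/n$, the extra term in Theorem 1 is also optimal up to a constant. At the other extreme, width 2 costs order $\alpha^{-1}\sqrt{L/n}$. Having more choices therefore makes a player cheaper to watermark, although it makes the bound (1) larger.

## Discussion

We close with the limits of these guarantees and with the lossless case.

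### Attacking the Watermark

Our bounds cover an opponent who knows the key and tries to exploit the agent or conceal its watermark. They do not cover a thief who alters the strategy until it no longer carries the mark. The false-positive bound assumes a record independent of the key, so it does not rule out framing by an opponent who holds the key. Finally, if the opponent can end the game before Player 1 acts, no watermark works against all opponents. For such games, one can apply Propositions 2 and 4 with $\mathcal O=\{y\}$.

### Lossless Watermarking

KS ask whether perturbed regret minimization can converge to an equilibrium that favors green actions, in games where one exists. Proposition 2 gives such an algorithm for every mark that has an anchor. If some optimal strategy carries the mark, then the price is zero. The output carries the mark for every $T$, and its exploitability is at most $\mathcal R^{(T)}$.

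It remains to say which games admit a *lossless* watermark, meaning one with $\mathrm{ex}(x_K)=0$ for every key.

**Theorem 4.** *Fix a 2p0s EFG and an opponent strategy $y$. Let $d$ be the dimension of the convex set $\{P_{x,y}:\mathrm{ex}(x)=0\}$. If $d=0$, there is no lossless $(n,\alpha)$-watermark against $y$. If $d\ge1$, the least $n$ for which one exists is*
$$\Theta\big(\alpha^{-2/d}\ln(1/\alpha)\big)\qquad\text{as }\alpha\to0,$$
*with constants depending on the game and $y$.*

## Conclusions and Future Research

We replaced the size-dependent term in the KS bound by the optimal worst-case cost of guaranteed detection, and we characterized lossless watermarking against a given opponent. Our results are theoretical, and the constant in Theorem 2 is not optimized. Natural next steps are to evaluate these marks in large games and to find the cost of a watermark that also survives deliberate removal.

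## Appendix A. Omitted Proofs

For distributions $p,q$, write $\mathrm{TV}(p,q)=\frac12\|p-q\|_1$ and $h^2(p,q)=\frac12\|\sqrt p-\sqrt q\|_2^2$. Note that $h^2\le\mathrm{TV}$. The Cauchy–Schwarz inequality gives
$$D_y(a,a')\ge\Big(\tfrac12\sum_\tau\pi_y[\tau]\,\big|a[\tau]-a'[\tau]\big|\Big)^2=\mathrm{TV}(P_{a,y},P_{a',y})^2.\tag{3}$$
Choosing signs and absolute values separately gives, for positive integers $d$ and $B$,
$$\big|\{\nu\in\mathbb Z^d:\|\nu\|_1\le B\}\big|\le2^d\binom{B+d}{d}.\tag{4}$$

### A.1 Proof of Proposition 1

(a) Chance publicly selects one of $d$ boards uniformly, and the players then play matching pennies for payoffs $\pm1$. Thus $|\mathcal I|=2d$. Let the players' probabilities of heads on board $j$ be $(1+\xi_j)/2$ and $(1+\xi_j')/2$.

Set $\kappa=\delta/(1-\gamma)$. On board $j$, the perturbation of heads minus that of tails is $\kappa\sigma_j$ for Player 1 and $\kappa\sigma_j'$ for Player 2. The variables $\sigma_j,\sigma_j'\in\{-1,0,1\}$ are independent, and each is nonzero with probability $2\gamma(1-\gamma)$.

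The local learners on board $j$ therefore play the zero-sum game with payoff
$$\xi_j\xi_j'/d+\kappa(\sigma_j\xi_j-\sigma_j'\xi_j')/2.$$
Since $\kappa d<2$, its unique saddle point is $\xi_j=\kappa d\sigma_j'/2$, $\xi_j'=-\kappa d\sigma_j/2$. The averages of no-regret learners converge to this point. In particular, each player's limit depends only on the other player's colors. At the limit,
$$2\epsilon=\frac1d\sum_j(|\xi_j|+|\xi_j'|)=\frac\kappa2\sum_j(|\sigma_j|+|\sigma_j'|),$$
which has expectation $\gamma\delta|\mathcal I|$.

(b) Let $H=\lceil\log_2(30n)\rceil$. Chance publicly selects one of $n$ boards uniformly. Player 1 then makes $H$ binary choices and receives 1 if all of them are "left" and 0 otherwise. Player 2 has no moves. The width is $2^H\ge30n$.

Let $\zeta$ be the agent's z-score. Let $\zeta_0$ be the z-score of always playing left, with the same colors and boards. If board $j$ occurs $n_j$ times, then $\mathbb E\zeta_0^2=\mathbb E\sum_jn_j^2/n\le2$. Hence $\Pr[\zeta_0\ge3]\le2/9$, and so $\Pr[\zeta-\zeta_0\ge1]\ge1/2$.

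Let $B$ count the playthroughs in which the agent does not always play left. Then
$$\mathbb EB=n\,\mathbb E[\mathrm{ex}(x_K)],\qquad \zeta-\zeta_0\le\frac{HB}{\sqrt{nH\gamma(1-\gamma)}}.$$
It follows that $\mathbb EB\ge\frac12\sqrt{n\gamma(1-\gamma)/H}$, as required. ∎

### A.2 Proof of Proposition 2

Let $x^*$ attain the price, and let $s_t=\max\{0,-\mu(x^{(t)})\}$. By construction, $\langle w^{(t)},x^*\rangle\ge0$ and $\langle w^{(t)},x^{(t)}\rangle=-\Lambda s_t$.

Let $W_1,W_2$ be the players' regrets on the utilities they observed, and let $U=\frac1T\sum_tx^{(t)\top}Ay^{(t)}$. Comparing Player 1 with $x^*$ and Player 2 with a best response to $\bar x$ gives
$$\frac{W_1}T\ge v(x^*)-U+\frac\Lambda T\sum_ts_t,\qquad\frac{W_2}T=U-v(\bar x).$$
Since $\max\{0,-\mu\}$ is convex, $\frac1T\sum_ts_t\ge s$. Adding the two relations yields
$$\mathrm{ex}(\bar x)+\Lambda s\le\mathrm{price}(\mathcal G)+\mathcal R^{(T)}.$$
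Concavity of $\mu$ and convexity of $\mathrm{ex}$ now give
$$\mu(\hat x)\ge\frac{-\mu(a)s+s\mu(a)}{\mu(a)+s}=0,\qquad\mathrm{ex}(\hat x)\le\mathrm{ex}(\bar x)+\frac{s\Delta}{\mu(a)+s}\le\mathrm{ex}(\bar x)+\Lambda s,$$
as required. ∎

### A.3 Proof of Proposition 3

Fix a set $U$ of allowed leaves. Working upward, we build at each node $o$ a list of disjoint pure strategies for its subtree that use only allowed leaves.

- A leaf has one entry if it is allowed and none otherwise.
- At a decision point, concatenate the children's lists, prefixing each entry with the corresponding action.
- At an observation point, truncate the children's lists to the shortest length, and combine their $l$-th entries for each $l$.

Each step preserves disjointness, and no list is longer than the number of leaves, so the construction takes polynomial time. Let $N_U(o)$ be the length of the list at $o$. If all leaves are allowed, the length at the root is $N$.

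Now take $U=\{\tau:b[\tau]\le2/N\}$, and let $N(o)$ be the width of the subtree at $o$. We claim that
$$N_U(o)\ge N(o)-Nb[o]/2.$$
This holds at leaves by the definition of $U$. It is preserved at decision points because all three quantities add. It is preserved at observation points because $N_U$ and $N(\cdot)$ take minima while $b$ is unchanged. At the root, it gives at least $N/2$ strategies, as required. ∎

### A.4 Proof of Theorem 1

By disjointness and (2), the proposed anchor $a$ ends in each $s_l$ with $l\in K$ with probability exactly $1/k$, against any opponent. Hence $\mu(a)=1/k-4/n\ge1/(2k)$.

For an optimal $x^*$, the mixture $(1-4k/n)x^*+(4k/n)a$ carries the mark. So the price is at most $4k\Delta/n$. Proposition 2 gives the exploitability bound and shows that $x_K$ carries the mark.

A fixed record meets at most $n$ of the sets $s_1,\dots,s_N$. Draw the elements of $K$ in order. Any specified $r$ of them are all met with probability at most $(n/N)^r$. The record is therefore flagged with probability at most $2^k30^{-k/2}\le e^{-k}\le\alpha$.

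Finally, if a record of $x_K$ is not flagged, it avoids $\bigcup_{l\in S}s_l$ for some $S\subseteq K$ with $|S|\ge k/2$. For a fixed $S$, each playthrough ends in this union with probability at least $2k/n$, conditionally on the key and the past. The miss probability is thus at most
$$2^k(1-2k/n)^n\le2^ke^{-2k}\le\alpha,$$
as required. ∎

### A.5 Proof of Corollary 1

At an infoset, the counterfactual utility of an action is a conditional expected payoff multiplied by a reach probability that is at most 1 and is the same for all actions. The perturbation contributes a term of the same form, with $\Lambda g$ in place of the payoff. Each score has range 1, and $\Lambda\le2k\Delta$. So the entries of any local utility vector differ by at most $(2k+1)\Delta$.

When the entries differ by at most $B$, regret matching has regret at most $B\sqrt{mT}$ (Hart and Mas-Colell 2000; Zinkevich et al. 2007). Substituting into Theorem 1 gives the claim. ∎

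### A.6 Proof of Proposition 4

Since $f_{ij}=-f_{ji}$, a record is flagged under at most one key. The false-positive probability is therefore at most $1/M\le\alpha$.

Suppose that $x_i$ carries $\mathcal G_i$. In every playthrough, $e^{-f_{ij}/2}$ has conditional expectation at most $1-2\lambda$. Markov's inequality gives
$$\Pr\Big[\sum_tf_{ij}(\tau_t)\le0\Big]\le(1-2\lambda)^n\le\alpha^2.$$
A union bound over the $M-1\le1/\alpha$ choices of $j$ bounds the miss probability by $\alpha$.

To check the anchor, fix $j$ and $y$, and abbreviate $f=f_{ij}$ and $D=D_y(a_i,a_j)$. We have
$$\sum_\tau\pi_y(a_i+a_j)f=\sum_\tau\pi_y(a_i-a_j)=0,\qquad \sum_\tau\pi_y(a_i-a_j)f=\sum_\tau\pi_y(a_i+a_j)f^2=2D.$$
Under $(a_i,y)$, it follows that $\mathbb Ef=D$ and $\mathbb Ef^2\le2D$. Since $|f|\le1$ and $e^{-u}\le1-u+0.6u^2$ for $|u|\le1/2$,
$$\mathbb Ee^{-f/2}\le1-D/2+0.3D\le1-3\lambda.$$
Hence $\mu(a_i)\ge\lambda>0$, as required. ∎

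### A.7 Proof of Theorem 2

Let $\theta=C\Phi(N)\le1$. Each member of the codebook has the form
$$a^p=(1-\theta)b+\theta\sum_lp_ls_l,$$
where the $s_l$ are disjoint pure strategies and $p$ is a probability vector. By convexity, $\mathrm{ex}(a^p)\le\mathrm{ex}(b)+\theta\Delta$.

We choose the vectors greedily, as in Gilbert (1952). In each of two cases, we give a distribution on vectors and a symmetric notion of *conflict* such that:

- a random vector conflicts with any fixed one with probability at most $\alpha/2$;
- nonconflicting $p,p'$ satisfy $D_y(a^p,a^{p'})\ge15\lambda$ for all $y$.

We keep a draw if it conflicts with no vector already kept. While fewer than $M$ have been kept, each draw succeeds with probability at least $1/2$. So at most $2M$ draws are needed in expectation.

**Case 1: $N\ge10^5L$.** Let $\ell=\ln(eN/L)$, $k=\lceil8L/\ell\rceil$, and $q=\lfloor N/(2k)\rfloor$. Then $k\le9L$ and $k/N\le9\Psi^2$. Also,
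$$q/4\ge N/(16k)\ge N/(144L)\ge\sqrt{eN/L}=e^{\ell/2}.$$
Take $kq\le N/2$ strategies from the second family in Proposition 3, and split them into $k$ blocks of size $q$. Choose one strategy uniformly from each block, and let $p$ be uniform on the chosen ones. Two vectors conflict if they agree in more than $k/2$ blocks. The probability of a conflict is at most
$$2^kq^{-k/2}\le e^{-\ell k/4}\le\alpha^2\le\alpha/2.$$

For nonconflicting vectors, at least $k$ indices $l$ lie in exactly one of the two supports. At every leaf of such an $s_l$, the weights under $a^p$ and $a^{p'}$ differ by $\theta/k$ and sum to at most $4/N+\theta/k$. By (2), every $y$ satisfies
$$D_y(a^p,a^{p'})\ge\frac k2\cdot\frac{\theta^2/k^2}{4/N+\theta/k}\ge\frac{\theta^2}{72\Psi^2+2\theta}.$$
This is at least $15\lambda$ once $\theta\ge60\lambda$ and $\theta\ge60\Psi\sqrt\lambda$. Both hold if $C\ge60$.

**Case 2: $N<10^5L$.** Use the first family in Proposition 3. Let $d=N-1$ and $Q=\lceil16\alpha^{-1/d}\rceil$. Draw $\nu$ uniformly from $\{0,\dots,Q-1\}^d$. Set $p_l=\nu_l/(dQ)$ for $l\le d$, and put the remaining mass on $s_N$. Two vectors conflict if $\|\nu-\nu'\|_1\le d$. By (4), this has probability at most $(8/Q)^d\le\alpha/2$.

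Nonconflicting vectors have $\|p-p'\|_1\ge1/Q$. By (2) and (3),
$$D_y(a^p,a^{p'})\ge(\theta\|p-p'\|_1/2)^2\ge\theta^2/(4Q^2).$$
This is at least $15\lambda$ once $\theta\ge136\alpha^{-1/d}\sqrt\lambda$. If $N<L$, then $\alpha^{-1/d}=\Psi$. If $L\le N<10^5L$, then $\alpha^{-1/d}\le e^2$ and $\Psi^2\ge1/(10^5\ln(10^5e))$. A universal $C$ suffices in either situation.

For the last statement, use each player's average strategy from ordinary self-play as the base, and let that player use the anchor indexed by the key. Adding the two bounds gives the claim. ∎

### A.8 A Lemma for the Lower Bounds

The next lemma shows that the outcome distributions of any watermark must be spread out. Part (b) is needed to obtain the exact exponent of $\alpha$.

**Lemma 1.** *Consider an $(n,\alpha)$-watermark against $y$ with $n\ge L$. Let $\mathcal P$ be a set of distributions on $Z_0\subseteq Z$ that contains $P_{x_K,y}$ with probability at least $1/2$.*

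*(a) The set $\mathcal P$ has at least $\alpha^{-1/3}$ members with pairwise $h^2>\lambda/16$.*

*(b) Let $r=\sqrt\lambda/20$. In any axis-parallel grid of half-open cubes of side $r/\sqrt{|Z_0|}$, at least $1/(8\alpha)$ cubes meet $\{\sqrt p:p\in\mathcal P\}$.*

*Proof.* Call a key *good* if its distribution lies in $\mathcal P$ and its conditional miss probability is at most $4\alpha$. By Markov's inequality, the key is good with probability at least $1/4$.

Suppose that we have $J$ fixed distributions on records and that, for each good key, a record drawn from one of them is flagged with probability at least $\beta$. Summing the $J$ false-positive bounds gives
$$J\alpha\ge\beta/4.\tag{5}$$

(a) Take a maximal subset of $\mathcal P$ with pairwise $h^2>\lambda/16$, and let $J$ be its size. Consider a good key with distribution $p$, and let $E$ be the set of records it flags. Some $q$ in the subset has $h^2(p,q)\le\lambda/16$. Since $\lambda\le1$,
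$$\alpha^{1/8}\le(1-\lambda/16)^n\le\sum_{\omega\in Z_0^n}\sqrt{p^n(\omega)q^n(\omega)}\le\sqrt{q^n(E)}+\sqrt{4\alpha}.$$
The last step applies Cauchy–Schwarz on $E$ and on its complement. As $\alpha\le10^{-3}$, we obtain $q^n(E)\ge\alpha^{1/4}/4$. Then (5) gives $J\ge\alpha^{-3/4}/16\ge\alpha^{-1/3}$.

(b) For each cube that meets the set, let $\xi$ be the coordinatewise positive part of its lower corner. Every $\sqrt p$ in the cube satisfies $0\le\xi\le\sqrt p$ and $\|\sqrt p-\xi\|_2\le r$. In particular, $1/2\le1-r\le\|\xi\|_2\le1$.

Define a distribution $q$ by $\sqrt q=\xi/\|\xi\|_2$. Then $\sqrt q\le2\sqrt p$ and $\|\sqrt q-\sqrt p\|_2\le2r$. Bounding relative entropy by the $\chi^2$-divergence,
$$\mathrm{KL}(q\|p)\le\sum_{z:p(z)>0}\big(\sqrt{q(z)}-\sqrt{p(z)}\big)^2\big(1+\sqrt{q(z)/p(z)}\big)^2\le36r^2=0.09\lambda.$$
Now let $p$ be the distribution of a good key, and let $F$ be the set of records that this key does not flag. The data-processing inequality gives
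$$q^n(F)\ln\frac1{4\alpha}-\ln2\le n\,\mathrm{KL}(q\|p)\le0.09L.$$
Since $L\ge6.9$, this implies $q^n(F)\le1/2$. Applying (5) with $\beta=1/2$ and one $q$ per cube proves the claim. ∎

### A.9 Proof of Theorem 3

**The game.** At each observation point of the TFSDP, designate a child of minimum width. Exactly $N$ leaves can be reached using only designated children at observation points. Number these leaves $1,\dots,N$.

Player 2 first secretly chooses a set $S\subseteq\{1,\dots,N\}$. Play then follows the TFSDP, with Player 2 choosing the child at every observation point and both players seeing the current node. Player 1 receives $|S|/N-\mathbf 1\{l\in S\}$ at numbered leaf $l$, and receives 1 at every other leaf. This game has perfect recall and gives Player 1 the prescribed TFSDP.

Let $p_x$ be the distribution on numbered leaves when $x$ faces the designated choices, and let $u$ be the uniform distribution. Player 2 never gains from another choice, because it concedes the largest possible payoff. Hence
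$$v(x)=\min_S\big(u(S)-p_x(S)\big)=-\mathrm{TV}(p_x,u).$$
Each numbered leaf is reached with certainty by some pure strategy, so some mixture has $p_x=u$. Therefore $\mathrm{ex}(x)=\mathrm{TV}(p_x,u)$.

Let $y$ choose $S=\emptyset$ and the designated children. We identify $P_{x,y}$ with $p_x$.

A watermark for $n<L$ playthroughs is also one for $\lceil L\rceil$ playthroughs, where $\Phi\ge1/2$. So we may assume $n\ge L$. Put $\eta=2\,\mathbb E[\mathrm{ex}(x_K)]$. By Markov's inequality, Lemma 1 applies to
$$\mathcal P=\{p:\mathrm{TV}(p,u)\le\eta\}.$$
We show that $\eta=\Omega(\Phi(N))$. All implied constants in this proof are universal.

**Step 1: the linear term.** By Lemma 1(a), two members of $\mathcal P$ satisfy $\lambda/16<h^2\le\mathrm{TV}\le2\eta$. Thus $\eta\ge\lambda/32$.

**Step 2: the square-root term.** Every $p\in\mathcal P$ satisfies
$$\|\sqrt p-\sqrt u\|_1\le\sqrt N\,\|p-u\|_1\le2\eta\sqrt N.\tag{6}$$
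We use the following bound of Schütt (1984). For every integer $1\le j\le N$, the unit $\ell_1$-ball in $\mathbb R^N$ can be covered by $2^j$ Euclidean balls of radius $O(\min\{1,\sqrt{\ln(eN/j)/j}\})$.

Take $j=\min\{N,\lfloor L/3\rfloor\}$, so that $2^j<\alpha^{-1/3}$. After scaling and translating the cover to the ball in (6), two of the distributions from Lemma 1(a) have their square roots in the same Euclidean ball. Hence
$$\sqrt{\lambda/8}=O\Big(\eta\sqrt N\min\big\{1,\sqrt{\ln(eN/j)/j}\big\}\Big).$$
If $N\ge L$, then $j\ge L/6$, so $\ln(eN/j)/j\le18\ln(eN/L)/L$. This gives $\eta=\Omega(\Psi\sqrt\lambda)$, which together with Step 1 completes this case. If $N<L$, then $j\ge N/6$, and we obtain
$$\eta=\Omega(\sqrt\lambda).\tag{7}$$

**Step 3: the case $N<L$.** Apply Lemma 1(b) to a grid with a corner at $\sqrt u$. Index its cubes by $\nu\in\mathbb Z^N$, and let $J$ be the number that meet $\{\sqrt p:p\in\mathcal P\}$. By (6), these cubes have $\|\nu\|_1\le NB$, where $B=\lceil2\eta/r\rceil+1$.

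No two of their indices differ by a nonzero multiple of the all-ones vector $\mathbf 1$. Otherwise, one nonnegative unit vector would be strictly larger than another in every coordinate. The $J(B+1)$ points $\nu+i\mathbf 1$ with $0\le i\le B$ are therefore distinct, and their $\ell_1$-norms are at most $2NB$. By (4),
$$J(B+1)\le2^N\binom{2NB+N}{N}\le\big(2e(2B+1)\big)^N\le(6eB)^N.$$
Since $N\le2(N-1)$ and $(6e)^2<300$, this gives $J\le(300B)^{N-1}$. Lemma 1(b) gives $J\ge1/(8\alpha)$, so
$$\Psi=\alpha^{-1/(N-1)}\le2400B.$$
By (7), $B=O(\eta/\sqrt\lambda)$. Hence $\eta=\Omega(\Psi\sqrt\lambda)$. Together with Step 1, this gives $\eta=\Omega(\Phi(N))$, as required. ∎

### A.10 Proof of Theorem 4

Let $\mathcal P=\{P_{x,y}:\mathrm{ex}(x)=0\}$. If $d=0$, the record of a lossless watermark is independent of the key. It is then flagged with probability at most $\alpha<1-\alpha$, so no such watermark exists. Assume from now on that $d\ge1$.

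**Upper bound.** Choose optimal strategies $x_0,\dots,x_d$ whose outcome distributions are affinely independent. Let $Q=\lceil\alpha^{-1/d}\rceil$. The $Q^d\ge M$ strategies
$$x_0+\sum_{i=1}^d\frac{\nu_i}{dQ}(x_i-x_0),\qquad\nu\in\{0,\dots,Q-1\}^d,$$
are convex combinations of optimal strategies and are therefore optimal. By affine independence, their outcome distributions are pairwise $\Omega(1/Q)$ apart in total variation. By (3), any $M$ of them satisfy the hypothesis of Proposition 4 for some $n=O(LQ^2)=O(L\alpha^{-2/d})$. Playing these anchors gives a lossless watermark.

**Lower bound.** Given a lossless watermark, let $n'=\max\{n,\lceil L\rceil\}$. Apply Lemma 1(b) with $n'$ playthroughs, $Z_0=Z$, and a grid with a corner at the origin. Its cubes have side $\rho=\Theta(\sqrt{L/n'})$.

The cube containing $\sqrt p$ is determined by the signs of the $O(1/\rho)$ affine functions
$$p\mapsto p(z)-(j\rho)^2,\qquad z\in Z,\quad 0\le j\le\lceil1/\rho\rceil.$$
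An arrangement of $m$ hyperplanes in a $d$-dimensional affine space has $O(m^d)$ faces. Applying this in the affine hull of $\mathcal P$ shows that only $O(\rho^{-d})$ cubes occur. Hence $1/(8\alpha)=O((n'/L)^{d/2})$, that is, $n'=\Omega(L\alpha^{-2/d})$. For small $\alpha$, this exceeds $\lceil L\rceil$, so $n'=n$, as required. ∎
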